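# How much Quantum Advice can improve Social Welfare for Two Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groisman, Mc Gettrick, Mhalla and Pawlowski [8] built games in which quantum advice improves social welfare without bound, and proposed turning to ordinary payoff tables. For two players, we characterise the largest improvement that any given table allows. Over all information structures, it equals the largest gap between classical advice and an explicit semidefinite program. Classical advice here means correlated equilibrium of the agent normal form. The equality holds for $\varepsilon$-equilibria with any $\varepsilon>0$, and for exact equilibria when interests are common.

It follows from a theorem about a single game. Private signals that add asymptotically nothing to classical advice can raise quantum social welfare to the value of the program, and no higher. This holds under the same conditions, and also for exact equilibria of generic games.

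## 1 Introduction

A game of incomplete information has two ingredients. The *payoff table* says what the players receive in each state of the world. The *information structure* says what each of them knows about that state. Advice changes the equilibria of the game, and with them the best *social welfare*, the average payoff of the players. Advice carried by an entangled state can beat every correlated equilibrium [3], even when interests conflict [2, 17].

Large separations come from designing the table and the information together. This was done for two players with common interests in [4], and for many players with conflicting interests in [8]. Two questions remain.

1. What is the upper limit on the separation between quantum and classical advice [2, 8]?
2. What can quantum advice do for a payoff table given to us by an application [8, Conclusion]?

For XOR games the quantum value is a semidefinite program [20], and for unique games it is approximated by one [10]. Deshpande and Kulkarni [5] determine which tables admit an advantage in a family of binary teams. Abbott, Mhalla and Pocreau [1] use semidefinite programs to bound quantum social welfare from above. Such bounds cannot be tight in general, since no algorithm approximates the quantum value of an arbitrary two-player game [9].

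In this paper we show that the simplest of these bounds becomes tight once the information structure may vary. Write $CSW$ and $QSW$ for the best classical and quantum social welfare. Write $MSW$ for the best welfare of an obedient correlation at the first level of the Navascués–Pironio–Acín hierarchy [13], the *macroscopically local* correlations of [14]. For every two-player table we prove
$$\sup_\pi\,(QSW-CSW)=\sup_\pi\,(MSW-CSW),$$
where $\pi$ ranges over finite information structures. The same holds for ratios when payoffs are nonnegative. Equilibria have any fixed tolerance $\varepsilon>0$, or are exact if interests are common.

Our classical benchmark is the agent normal form correlated equilibrium of Forges [6]. It includes the correlated equilibria of [2, 8], and also the advantages from separable states found in [21]. The formula therefore measures the advantage due to nonlocality. Against the narrower benchmark of [2, 8] it is a lower bound, which is exact for common interests.

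The formula comes from a result about one game at a time. We give the players extra private signals that leave their beliefs about the state and the original types unchanged. We call a sequence of such signals *invisible* if all summaries of bounded size are asymptotically local. Invisible signals leave $CSW$ unchanged in the limit, and the largest limit of $QSW$ that they allow is exactly $MSW$. This also holds for exact equilibria of generic games. Along the way we show that entanglement and invisible signals together produce, in the limit, exactly the macroscopically local correlations.

The signals combine Raghavendra's dictatorship test [18] with the Khot–Vishnoi game [11], played with the entangled strategy of [4, 10]. Their classical analysis follows the method of [11, 12, 18]. For common interests the lower bound in our formula can be assembled from those tools, although we have not seen it stated. Three further ingredients are needed here. A small anticorrelated component in the signals makes every change of measurement equivalent to a classical deviation. A fixed-point argument gives exact equilibria. A converse identifies the limit for all invisible signals.

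Section 2 describes games and advice. Section 3 defines invisible signals and bounds their effect. Section 4 constructs the signals, and Section 5 derives the separations.

## 2 Games and advice

A *payoff table* $G$ consists of a finite set of states $\Theta$, finite action sets $A$ and $B$ for Alice and Bob, and utilities $u_1,u_2:\Theta\times A\times B\to\mathbb R$. Interests are *common* if $u_1=u_2$.

An *information structure* is a distribution $\pi$ on $\Theta\times S\times T$. Here $S$ and $T$ are finite sets of types, each of positive probability. Alice learns $s$ and Bob learns $t$. A *game* is a pair $\Gamma=(G,\pi)$. Let $D$ be the set of pairs $(s,t)$ of positive probability.

A *box* is a family of distributions $P(a,b|s,t)$, for $(s,t)\in D$, on a product of two finite sets. Its first marginal $p_s$ must depend only on $s$, and its second marginal $q_t$ only on $t$. The distance between two boxes is their largest total variation distance over $D$. We use three classes.

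- $P$ is *local* if there are jointly distributed variables $(a_s)_{s\in S},(b_t)_{t\in T}$ such that $(a_s,b_t)$ has law $P(\cdot,\cdot|s,t)$ on $D$.
- $P$ is *quantum* if it comes from local measurements, chosen by the types, on a shared finite-dimensional state.
- $P$ is *macroscopic* if a real Hilbert space contains a unit vector $e$ and, for every $s$ and $t$, orthogonal decompositions $e=\sum_a\alpha_{s,a}=\sum_b\beta_{t,b}$, such that
$$P(a,b|s,t)=\langle\alpha_{s,a},\beta_{t,b}\rangle\qquad\text{for }(s,t)\in D.$$

Local boxes are quantum. Quantum boxes are macroscopic: make the state pure and the measurements projective, apply the projectors to the state, and take real parts of inner products. For $D=S\times T$ the macroscopic boxes form the set $Q^1$ of [13, 14]. Passing to Gram matrices shows that they form a compact, convex, semialgebraic set. They are closed under merging and relabelling outputs, and $\|\alpha_{s,a}\|^2=p_s(a)$.

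For a box with outputs in $A\times B$, let $SW(P)$ be the expectation of $(u_1+u_2)/2$. Alice's *regret* is
$$R_1(P)=\sum_{s,a}\max_{a'}\sum_{\theta,t,b}\pi(\theta,s,t)P(a,b|s,t)\,[u_1(\theta,a',b)-u_1(\theta,a,b)],$$
and Bob's regret $R_2$ is defined symmetrically. Both are continuous and convex in $P$. The box is *$\varepsilon$-obedient* if both are at most $\varepsilon$. A *quantum $\varepsilon$-equilibrium* is a state with measurements such that neither player gains more than $\varepsilon$ in expectation by changing their own measurements.

For $\varepsilon\ge0$ we define three values.

- $CSW_\varepsilon(\Gamma)$ is the largest welfare of a local $\varepsilon$-obedient box.
- $QSW_\varepsilon(\Gamma)$ is the supremum of the welfare of quantum $\varepsilon$-equilibria.
- $MSW_\varepsilon(\Gamma)$ is the largest welfare of a macroscopic $\varepsilon$-obedient box.

A Nash equilibrium is feasible for all three. The last is a semidefinite program of size polynomial in the game. Relabelling outcomes is a possible deviation, so
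$$QSW_\varepsilon\le MSW_\varepsilon.\tag{1}$$

Local $0$-obedient boxes are the outcomes of agent normal form correlated equilibria. In these, a device draws an action for every type, and each player sees only the action for their own type. In the correlated equilibria of [2, 8] each player sees their whole plan, so their welfare is at most $CSW_0$.

With common interests, an optimal box in any of the three classes is obedient, and optimal measurements on a fixed state form an equilibrium. The three values are then unconstrained optima and do not depend on $\varepsilon$.

## 3 Defining invisible signals

A *source* is a box $\sigma(x,y|s,t)$ with arbitrary finite output sets. In the game $\Gamma^\sigma$, Nature draws $(\theta,s,t)$ from $\pi$ and then $(x,y)$ from $\sigma$. Alice's type is $(s,x)$, Bob's is $(t,y)$, and the table is unchanged. Since $\sigma$ is a box, $x$ tells Alice nothing new about $(\theta,t)$, and likewise for Bob. The source belongs to the information structure, and the adviser does not see it.

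A box $P'$ of $\Gamma^\sigma$ has an *average*
$$P(a,b|s,t)=\sum_{x,y}\sigma(x,y|s,t)\,P'(a,b|(s,x),(t,y)).$$
This is a box of $\Gamma$ with the same welfare and no larger regrets.

Any maps $f_s,g_t$ from signals to $\{1,\dots,m\}$ turn $\sigma$ into a box with outputs $(f_s(x),g_t(y))$. Let $\operatorname{vis}_m(\sigma)$ be the largest distance of such a box from the set of local boxes. It is nondecreasing in $m$. By convexity, the same bound holds when the maps depend on shared randomness.

**Definition.** A sequence of sources $(\sigma_n)$ is *invisible* if $\operatorname{vis}_m(\sigma_n)\to0$ for every $m$.

This definition does not mention the payoffs. It allows the full signals to be nonlocal.

### 3.1 Can classical players use the signals?

**Theorem 1.** *If $(\sigma_n)$ is invisible, then $CSW_\varepsilon(\Gamma^{\sigma_n})\to CSW_\varepsilon(\Gamma)$ for every table and every $\varepsilon\ge0$.*

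*Proof.* A box of $\Gamma$ can be used in $\Gamma^{\sigma_n}$ by ignoring the signals. Its regrets are unchanged, because the signals preserve beliefs. Hence $CSW_\varepsilon(\Gamma^{\sigma_n})\ge CSW_\varepsilon(\Gamma)$.

Conversely, take an optimal local $\varepsilon$-obedient box of $\Gamma^{\sigma_n}$. Its average is $\varepsilon$-obedient and lies within $\operatorname{vis}_m(\sigma_n)$ of a local box, where $m=\max(|A|,|B|)$. Every limit point of these averages is therefore local and $\varepsilon$-obedient. ∎

An optimal local box is itself a source with $\operatorname{vis}_m=0$, and obeying it is a Nash $\varepsilon$-equilibrium. So $CSW_\varepsilon(\Gamma)$ is also exactly the best limit that the correlated $\varepsilon$-equilibria of [2, 8] can reach with invisible signals.

### 3.2 How far can quantum players go?

**Theorem 2.** *Let $(\sigma_n)$ be invisible, and let $P_n$ be the average of a macroscopic box of $\Gamma^{\sigma_n}$. Then every limit point of $(P_n)$ is macroscopic. In particular, for every $\varepsilon\ge0$,*
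$$\limsup_n QSW_\varepsilon(\Gamma^{\sigma_n})\le MSW_\varepsilon(\Gamma).$$

*Proof.* Pass to a subsequence with $P_n\to P$. Let $e,\alpha_{s,x,a},\beta_{t,y,b}$ represent the $n$th box in a finite-dimensional space. Let the players share a standard Gaussian vector $Z$ in $e^\perp$, and let them compute
$$X_a=\langle\alpha_{s,x,a},e+Z\rangle,\qquad Y_b=\langle\beta_{t,y,b},e+Z\rangle.$$
Write $\nu_n^{st}$ for the law of $(X,Y)\in\mathbb R^A\times\mathbb R^B$ given $(s,t)$. For all vectors $\alpha,\beta$ we have $\mathbb E\langle\alpha,e+Z\rangle\langle\beta,e+Z\rangle=\langle\alpha,\beta\rangle$. Hence, for $a\ne a'$ and $b\ne b'$,
$$\sum_aX_a=\sum_bY_b=1,\qquad \mathbb EX_aX_{a'}=\mathbb EY_bY_{b'}=0,\qquad \mathbb EX_aY_b=P_n(a,b|s,t).\tag{2}$$
Every coordinate has fourth moment at most $3$. Along a further subsequence, each $\nu_n^{st}$ therefore converges weakly to a law $\nu^{st}$, and second moments converge. The limit satisfies (2) with $P$ in place of $P_n$.

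Choose $m_n\to\infty$ so slowly that $\operatorname{vis}_{m_n}(\sigma_n)\to0$. Round $X$ and $Y$ by maps that take at most $m_n$ values and tend to the identity uniformly on bounded sets. The rounded laws still converge to $\nu^{st}$. By invisibility, they are within $o(1)$ in total variation of the pair marginals of a single law $\Lambda_n$ on $(\mathbb R^A)^S\times(\mathbb R^B)^T$.

Every type occurs in some pair of $D$, so $(\Lambda_n)$ is tight. A limit point $\Lambda$ has pair marginals $\nu^{st}$. By (2), its coordinate functions in $L^2(\Lambda)$, with $e$ the constant function $1$, represent $P$ as a macroscopic box.

The last claim follows from (1), since averaging and limits preserve welfare and $\varepsilon$-obedience. ∎

## 4 Sources of labelled bases

Call a box *$\eta$-noisy* if $P(a,b|s,t)\ge\eta$ whenever $p_s(a)q_t(b)>0$. This section proves that every noisy macroscopic box can be implemented together with its incentives.

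**Theorem 3.** *For all $\eta,\delta>0$ and $m$ there is an integer $N$ with the following property. For every $\eta$-noisy macroscopic box $P$, there are a source $\sigma$ and a strategy using $N$ EPR pairs such that:*

1. *the average box of the strategy is exactly $P$;*
2. *for every table and every prior with type support $D$, player $i$ gains at most $R_i(P)$ by changing measurements;*
3. *$\operatorname{vis}_m(\sigma)\le\delta$.*

In particular, $N$ does not depend on the number of types.

We may assume $\eta\le1/2$. For real $c$, put
$$P^{(c)}(a,b|s,t)=c\,P(a,b|s,t)+(1-c)\,p_s(a)q_t(b).$$
This has the same marginals as $P$. It is nonnegative for $-\eta^2\le c\le1/(1-\eta)$, because $P\ge\eta\,p_sq_t$ and every positive marginal probability is at least $\eta$.

Let $K=\mathbb F_2^N$ and $k=2^N$. For $j\in K$ let $\chi_j\in\{\pm1\}^K$ be the character $\chi_j(i)=(-1)^{i\cdot j}$. For $w\in\{\pm1\}^K$, the entrywise products $w\chi_j/\sqrt k$ form an orthonormal basis of $\mathbb R^K$. Let $\Pi^w_j$ be the corresponding projectors.

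For $c$ in the above range and $0\le r<1$, the source $\sigma[c,r]$ acts as follows on $(s,t)$.

- Draw $w$ uniformly. Obtain $w'$ by flipping each sign independently with probability $(1-r)/2$.
- Independently, draw pairs $(x_j,y_j)_{j\in K}$ i.i.d. from $P^{(c)}(\cdot,\cdot|s,t)$.
- Give Alice the unordered set $\{(w\chi_j,x_j):j\in K\}$, and give Bob the unordered set $\{(w'\chi_j,y_j):j\in K\}$.

Each player thus receives a basis whose vectors are labelled with actions. In the quantum strategy they share $k^{-1/2}\sum_i|i\rangle|i\rangle$. Each measures in their own basis and plays the label of the outcome.

For a small $\kappa>0$, the source of Theorem 3 is
$$\sigma=(1-\kappa)\,\sigma[c,r]+\kappa\,\sigma[-\eta^2,0],\qquad c=\frac{1+\kappa\eta^2}{1-\kappa},\qquad r^2=\frac1{1+\kappa\eta^2}.\tag{3}$$
We take $\kappa$ small enough that $c\le1/(1-\eta)$. The players are not told which component was used. In the first component, the labels that a player did not obtain carry a little information about the opponent's action. The second component cancels that information.

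### 4.1 Does the quantum strategy preserve incentives?

**Lemma 1.** *Claims 1 and 2 of Theorem 3 hold for the source (3), for every $N$.*

*Proof.* By symmetry it suffices to consider Alice. Condition on $(\theta,s,t)$ and on $(w,x)$. In both components, $w$ is uniform and $x$ is independent with law $p_s^{\otimes K}$. The conditioning therefore leaves the mixture weights unchanged. Put
$$\Delta_j(b)=P(b|x_j,s,t)-q_t(b),\qquad \bar\Delta(b)=\frac1k\sum_j\Delta_j(b).$$

First consider a single source $\sigma[c,r]$. The basis vectors are real, so Alice's unnormalised state when Bob plays $b$ is $\frac1k\sum_{j:y_j=b}\Pi_j^{w'}$. Comparing entries gives
$$\mathbb E[\Pi_j^{w'}\mid w]=r^2\Pi_j^w+(1-r^2)I/k.$$
Given $x$, the event $y_j=b$ has probability $q_t(b)+c\Delta_j(b)$ and is independent of $w'$. Her expected state is therefore
$$\frac1k\sum_j\Big[q_t(b)+cr^2\Delta_j(b)+c(1-r^2)\bar\Delta(b)\Big]\Pi_j^w.$$

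The parameters in (3) satisfy $(1-\kappa)cr^2=1$ and $(1-\kappa)c(1-r^2)=\kappa\eta^2$. In the mixture the terms in $\bar\Delta$ cancel, and her state is
$$\frac1k\sum_jP(b|x_j,s,t)\,\Pi_j^w.\tag{4}$$
Measuring (4) as prescribed and averaging over $x$ gives $P(a,b|s,t)$. This is claim 1.

Now let Alice use any measurement $(M_{a'})$, depending on $s$ and her signal. For each $j$, the numbers $\operatorname{tr}(M_{a'}\Pi_j^w)$ form a distribution on $a'$ that does not depend on $(\theta,t,b)$. By (4), her payoff is at most
$$\sum_s\mathbb E_x\,\frac1k\sum_j\max_{a'}\sum_{\theta,t,b}\pi(\theta,s,t)P(b|x_j,s,t)\,u_1(\theta,a',b).$$
Each $x_j$ has law $p_s$, so this equals her prescribed payoff plus $R_1(P)$. ∎

### 4.2 What do classical players see?

Fix orthonormal bases $1,\xi_{s,1},\xi_{s,2},\dots$ of $L^2(p_s)$ and $1,\zeta_{t,1},\zeta_{t,2},\dots$ of $L^2(q_t)$. A function $F$ of $x$ has a unique expansion in the monomials $\prod_{j\in J}\xi_{s,l_j}(x_j)$, where $J\subseteq K$. Such a monomial has degree $|J|$. We use the following notation, and its analogue for functions of $y$.

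- $F^{=d}$ is the part of degree $d$.
- $\operatorname{Inf}_j(F)$ is the sum of the squared coefficients with $j\in J$. For vector-valued $F$ we also sum over components.
- $T_\gamma F=\sum_d\gamma^dF^{=d}$. This averages $F$ over resampling each coordinate with probability $1-\gamma$.

Write $\mathbb E_c$ for expectation over i.i.d. pairs from $P^{(c)}(\cdot,\cdot|s,t)$. Monomials on different sets $J$ have product of mean zero, and $\mathbb E_c[\xi_{s,l}\zeta_{t,l'}]=c\,\mathbb E_1[\xi_{s,l}\zeta_{t,l'}]$. Hence
$$\mathbb E_c[F(x)H(y)]=\sum_dc^d\,\mathbb E_1[F^{=d}H^{=d}].\tag{5}$$

We need two published results.

*Hypercontractivity* (Bonami and Beckner, see [15, Ch. 9]). Let $v$ be uniform in $\{\pm1\}^K$, and obtain $w$ by flipping each sign independently with probability $(1-\rho)/2$, where $0\le\rho\le1$. Then $\|\mathbb E[\phi(w)\mid v]\|_2\le\|\phi\|_{1+\rho^2}$ for every real function $\phi$.

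*Invariance* ([12, Section 3]). For all $\eta,\lambda>0$ and $d$ there is $\tau>0$ with the following property. Suppose every atom of $p_s$ has probability at least $\eta$. Let $Q$ have degree at most $d$, variance at most $1$ and all influences at most $\tau$. Then replacing the $\xi_{s,l}(x_j)$ by independent standard Gaussians changes $\mathbb E\operatorname{dist}(Q,[0,1])^2$ by at most $\lambda^2$.

**Lemma 2.** *Fix $m,\eta$ and $\gamma,r\in(0,1)$. Then $\operatorname{vis}_m(\sigma[\gamma^2,r])\to0$ as $N\to\infty$, uniformly over $\eta$-noisy macroscopic boxes $P$.*

*Proof.* Regard the players' maps as functions $f_s(w,x)$ and $g_t(w',y)$ whose values are standard basis vectors of $\mathbb R^m$. Signals are unordered sets, so
$$f_s\big(w\chi_h,(x_{j+h})_j\big)=f_s(w,x)\qquad\text{for all }h\in K.\tag{6}$$
Generate $w$ and $w'$ as independent noisy copies of a uniform $v$, each with correlation $\sqrt r$. Put
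$$F_s^v=T_\gamma\,\mathbb E[f_s(w,\cdot)\mid v],\qquad H_t^v=T_\gamma\,\mathbb E[g_t(w',\cdot)\mid v].$$
Their values are probability vectors. By (5), the outputs $(i,i')$ have probability
$$\mathbb E_v\,\mathbb E_1[F^v_{s,i}H^v_{t,i'}].\tag{7}$$

*Step 1: influences are usually small.* Let $I_j(w)=\operatorname{Inf}_j(T_\gamma f_s(w,\cdot))$. Then $0\le I_j\le1$, and $\sum_jI_j(w)\le L:=\max_d d\gamma^{2d}$. By (6) we have $I_j(w\chi_h)=I_{j+h}(w)$. All the $I_j$ therefore have the same mean, which is at most $L/k$.

Influence is convex, so $\operatorname{Inf}_j(F_s^v)\le\mathbb E[I_j(w)\mid v]$. Hypercontractivity gives
$$\mathbb E_v\sum_j\operatorname{Inf}_j(F_s^v)^2\le\sum_j\|I_j\|_{1+r}^2\le k(L/k)^{2/(1+r)}=:b_k.$$
Since $r<1$, we have $b_k\to0$. The same estimate holds for $H_t^v$.

Fix $\lambda>0$. Choose $d$ with $\gamma^d\le\lambda$, and take $\tau$ from the invariance statement. Call $v$ *good* for $(s,t)$ if all influences of $F_s^v$ and $H_t^v$ are at most $\tau$. For each pair, this fails with probability at most $2b_k/\tau^2$.

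*Step 2: one Gaussian model serves all types.* Take vectors representing $P$ in a finite-dimensional space. Define
$$U_s\xi=\sum_a\xi(a)\alpha_{s,a},\qquad V_t\zeta=\sum_b\zeta(b)\beta_{t,b}.$$
These maps are isometries on $L^2(p_s)$ and $L^2(q_t)$. On $D$ they satisfy $\langle U_s\xi,V_t\zeta\rangle=\mathbb E_1[\xi\zeta]$.

Let $Z=(Z_j)_{j\in K}$ be independent standard Gaussian vectors in that space. In the expansions of $F_s^v$ and $H_t^v$, substitute
$$\xi_{s,l}(x_j)\mapsto\langle Z_j,U_s\xi_{s,l}\rangle,\qquad \zeta_{t,l}(y_j)\mapsto\langle Z_j,V_t\zeta_{t,l}\rangle.$$
Call the results $\tilde F$ and $\tilde H$. For each fixed type, the new variables are independent standard Gaussians. All means and covariances are preserved, so
$$\mathbb E[\tilde F_i\tilde H_{i'}]=\mathbb E_1[F^v_{s,i}H^v_{t,i'}],\qquad\|\tilde F_i\|_2,\|\tilde H_{i'}\|_2\le1.$$
Uniqueness of the expansion also gives $\sum_i\tilde F_i=\sum_{i'}\tilde H_{i'}=1$.

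*Step 3: rounding.* Let $v$ be good. The part of $F^v_{s,i}$ above degree $d$ has norm at most $\lambda$, both before and after substitution. Its truncation to degree $d$ is thus within $\lambda$ of $[0,1]$ in $L^2$. By invariance, the substituted truncation is within $\sqrt2\lambda$. So the negative part of $\tilde F_i$ satisfies $\|\tilde F_i^-\|_2\le3\lambda$.

For every $v$, define the probability vector $\hat F_i=\tilde F_i^+/\sum_l\tilde F_l^+$, and define $\hat H$ likewise. We have $\sum_i|\hat F_i-\tilde F_i|=2\sum_i\tilde F_i^-$. For good $v$ this gives $\|\hat F_i-\tilde F_i\|_2\le6m\lambda$, and the same bound for $H$. Hence
$$\big|\mathbb E[\hat F_i\hat H_{i'}]-\mathbb E[\tilde F_i\tilde H_{i'}]\big|\le12m\lambda.$$

Let the players share $(v,Z)$ and sample independently from $\hat F$ and $\hat H$. This is a local box, since $\hat F$ depends only on $(s,v,Z)$ and $\hat H$ only on $(t,v,Z)$. Its distance from (7) is at most $6m^3\lambda+2b_k/\tau^2$. This bound does not depend on $P$ or on the maps. Let $N\to\infty$ and then $\lambda\to0$. ∎

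*Proof of Theorem 3.* By Lemma 1, only claim 3 remains. Apply (5) to $F^{=d}$ and $H^{=d}$ at the parameter $1/(1-\eta)$, where $P^{(c)}$ is still a box. The Cauchy–Schwarz inequality gives
$$|\mathbb E_1[F^{=d}H^{=d}]|\le(1-\eta)^d\|F^{=d}\|_2\|H^{=d}\|_2.$$
So, for $c$ as in (3) and $F,H$ with values in $[0,1]$,
$$\big|\mathbb E_c[FH]-\mathbb E_{1-\kappa}[FH]\big|\le\omega(\kappa):=\sup_d\,(1-\eta)^d\big(c^d-(1-\kappa)^d\big).$$
As $\kappa\to0$ we have $c\to1$, and $(1-\eta)c$ stays bounded away from $1$. Thus $\omega(\kappa)\to0$.

Apply this estimate for each fixed $(w,w')$, and charge $\kappa$ for the second component of (3). We obtain
$$\operatorname{vis}_m(\sigma)\le\kappa+m^2\omega(\kappa)+\operatorname{vis}_m(\sigma[1-\kappa,r]).$$
Choose $\kappa$ so that the first two terms total at most $\delta/2$. Then choose $N$ by Lemma 2 so that the last is at most $\delta/2$. Both choices depend only on $\eta,\delta,m$. ∎

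**Corollary 1.** *A box is macroscopic if and only if it is a limit of averages of quantum boxes along an invisible sequence of sources.*

*Proof.* One direction is Theorem 2. For the other, mix the box with weight $1/n$ of the uniform box, and apply Theorem 3 with $m=n$ and $\delta=1/n$. ∎

## 5 Quantum vs classical separation

### 5.1 A fixed game

To apply Theorem 3 we must add noise to an optimal box while keeping it obedient. For exact equilibria this uses a regularity condition.

For $z=(z_1,z_2)\in\mathbb R^{S\times A}\times\mathbb R^{T\times B}$, let $\Gamma_z$ have utilities $u_1+z_1(s,a)$ and $u_2+z_2(t,b)$. It is a game in our sense once the types are included in the state. Let $O(z)$ be its set of macroscopic $0$-obedient boxes. We call $\Gamma$ *stable* if $\operatorname{dist}(P,O(z))\to0$ as $z\to0$, for every $P\in O(0)$. Stability is generic in the following sense.

**Lemma 3.** *For every game $\Gamma$, the game $\Gamma_z$ is stable for all $z$ outside a nowhere dense set of Lebesgue measure zero.*

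*Proof.* The correspondence $O$ has a closed graph and nonempty values in a compact metric space. By Fort's theorem [7], such a correspondence is lower semicontinuous outside a meagre set. Its graph is semialgebraic, so the exceptional set is semialgebraic by the Tarski–Seidenberg theorem. A meagre semialgebraic set has less than full dimension, so it is nowhere dense and null. ∎

**Theorem 4.** *Let $\Gamma$ be a two-player game and $\varepsilon\ge0$. Suppose that (a) $\varepsilon>0$, or (b) interests are common, or (c) $\varepsilon=0$ and $\Gamma$ is stable. Then there is an invisible sequence $(\sigma_n)$ with*
$$QSW_\varepsilon(\Gamma^{\sigma_n})\to MSW_\varepsilon(\Gamma),\qquad CSW_\varepsilon(\Gamma^{\sigma_n})\to CSW_\varepsilon(\Gamma).$$
*EPR pairs suffice as advice, and no invisible sequence gives a larger quantum limit.*

*Proof.* By Theorems 1 and 2, only the lower bound on the quantum limit is needed. Let $P_0$ attain $MSW_\varepsilon(\Gamma)$. In each case we find noisy macroscopic boxes $P_n\to P_0$, and apply Theorem 3 to $P_n$ with $m=n$ and $\delta=1/n$. The resulting sources are invisible. If $P_n$ is $\varepsilon$-obedient, the resulting strategy is a quantum $\varepsilon$-equilibrium with welfare $SW(P_n)$.

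(a) Mix a Nash equilibrium with a small amount of the uniform box. This gives an $\varepsilon$-obedient local box $P_+$ with all entries positive. Take $P_n=(1-1/n)P_0+P_+/n$.

(b) Mix $P_0$ with weight $1/n$ of the uniform box. After applying Theorem 3, replace the measurements by a jointly optimal choice for the same state. This is an exact equilibrium with at least the same welfare.

(c) For a box $P$ with marginals $p,q$, define $z(P)$ by
$$z_1(s,a)=\sum_{\theta,t,b}\pi(\theta,t|s)\,q_t(b)\,u_1(\theta,a,b),$$
and symmetrically for $z_2$. This is continuous and bounded in $P$. For $0<c<1$ and all $s,a,a'$,
$$\sum_{\theta,t,b}\pi(\theta,s,t)P^{(c)}(a,b|s,t)\,u_1(\theta,a',b)=c\sum_{\theta,t,b}\pi(\theta,s,t)P(a,b|s,t)\Big[u_1(\theta,a',b)+\tfrac{1-c}c\,z_1(s,a')\Big].$$
The analogous identity holds for Bob. So $P^{(c)}$ is $0$-obedient in $\Gamma$ whenever $P\in O\big(\frac{1-c}c z(P)\big)$.

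Let $\mathcal B$ be the compact convex set of macroscopic boxes within $1/n$ of $P_0$. On $\mathcal B$ consider the correspondence
$$P\mapsto O\big(\tfrac{1-c}c\,z(P)\big)\cap\mathcal B.$$
It has a closed graph and convex values. By stability, its values are all nonempty for some $c\in(1-1/n,1)$. Kakutani's theorem gives a fixed point $P$.

Take $P_n=P^{(c)}$. It is $0$-obedient and within $2/n$ of $P_0$. It is macroscopic, being a mixture of $P$ and a product box. It is noisy, because $P_n\ge(1-c)p_sq_t$. ∎

### 5.2 Study of a parity game

The limit in Theorem 4 can be far above the quantum welfare of the original game. Let $s\in\{\pm1\}$ and $t\in\{1,2,3\}$ be independent and uniform. Alice plays $a\in\{\pm1\}^3$ and Bob plays $b\in\{\pm1\}$. Both receive $1$ if $a_1a_2a_3=s$ and $a_t=b$, and $0$ otherwise.

The three answers of a deterministic Bob have the wrong product for one value of $s$. This gives $CSW=5/6$.

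In a quantum strategy we may assume that Alice always respects the parity. She then has commuting $\pm1$-valued observables $A^s_t$ with $A^s_1A^s_2A^s_3=s$, and Bob has observables $B_t$. If $\ell_{st}$ is the losing probability on the state $\psi$, then $\|(A^s_t-B_t)\psi\|=2\sqrt{\ell_{st}}$. Replacing one factor at a time gives
$$\|s\psi-B_3B_2B_1\psi\|\le2\sum_t\sqrt{\ell_{st}}.$$
Adding over $s$ yields $\sum_{s,t}\sqrt{\ell_{st}}\ge1$, so $QSW\le35/36$.

Now take orthonormal vectors $e,e_1,e_2,e_3$, and put $\beta_{t,b}=(e+be_t)/2$. Put $\alpha_{s,a}=(e+\sum_ia_ie_i)/4$ if $a_1a_2a_3=s$, and $\alpha_{s,a}=0$ otherwise. These are orthogonal decompositions of $e$. For triples of the right parity their inner products are $(1+a_tb)/8$, so $MSW=1$.

Under parallel repetition $MSW$ stays equal to $1$, by taking tensor products. The quantum value tends to $0$, as it does for every two-player game of entangled value below $1$ [22]. So for every $\delta>0$ there is a game in which no entangled state gives welfare above $\delta$. By Theorem 4, invisible signals raise its quantum welfare to $1$ in the limit, while its classical welfare has limit at most $\delta$.

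### 5.3 A fixed payoff table

**Theorem 5.** *Let $G$ be a two-player payoff table. Let $\varepsilon>0$, or let $\varepsilon\ge0$ if interests are common. Then, over all finite information structures $\pi$,*
$$\sup_\pi\big[QSW_\varepsilon(G,\pi)-CSW_\varepsilon(G,\pi)\big]=\sup_\pi\big[MSW_\varepsilon(G,\pi)-CSW_\varepsilon(G,\pi)\big].$$
*If payoffs are nonnegative, then over all $\pi$ with $CSW_\varepsilon(G,\pi)>0$,*
$$\sup_\pi\frac{QSW_\varepsilon(G,\pi)}{CSW_\varepsilon(G,\pi)}=\sup_\pi\frac{MSW_\varepsilon(G,\pi)}{CSW_\varepsilon(G,\pi)}.$$

*Proof.* Inequality (1) gives "$\le$". Conversely, fix $\pi$ and apply Theorem 4 to $\Gamma=(G,\pi)$. Each $\Gamma^{\sigma_n}$ has the table $G$ and a finite information structure. Its classical and quantum values tend to $CSW_\varepsilon(\Gamma)$ and $MSW_\varepsilon(\Gamma)$. This gives "$\ge$" in both formulas. ∎

The same suprema are obtained for every kind of advice whose value lies between $QSW_\varepsilon$ and $MSW_\varepsilon$. This includes commuting-operator advice and every level of the hierarchy in [13]. It also includes classical access to quantum devices, which in individual games can support more equilibria than direct access [1].

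For common interests, the formula links quantum advantage to the complexity of the classical problem. Let $\operatorname{Adv}(G)$ denote the additive supremum in Theorem 5.

**Corollary 2.** *Let $G$ have common interests and rational payoffs in $[0,1]$.*

1. *$\operatorname{Adv}(G)$ can be computed from $G$ to any prescribed accuracy.*
2. *For every $\pi$, the value $CSW(G,\pi)$ lies in the interval of length $\operatorname{Adv}(G)$ ending at $MSW(G,\pi)$. Assuming the Unique Games Conjecture, it is NP-hard, given $\pi$, to locate $CSW(G,\pi)$ in an interval of any fixed shorter length.*

*Proof.* Consider the constraint satisfaction problem with alphabet $A\times B$ and payoff functions $((a,b),(a',b'))\mapsto u_1(\theta,a,b')$, for $\theta\in\Theta$. Its basic semidefinite relaxation gives each variable an orthogonal decomposition of a common unit vector. Inner products must be nonnegative on constrained pairs.

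An instance defines an information structure: draw a constraint and tell each player one of its two variables. The optimum of the instance is $CSW$. Summing vectors over the unused coordinate shows that its relaxed value is at most $MSW$. Conversely, an information structure defines an instance on $S\sqcup T$ with optimum $CSW$. Fixing the unused coordinates shows that its relaxed value is $MSW$. By Theorem 5, $\operatorname{Adv}(G)$ is therefore the additive integrality gap of the relaxation.

Raghavendra and Steurer [19] show that the integrality gap of this relaxation can be computed to any additive accuracy. This proves claim 1.

Raghavendra [18] shows the following under the conjecture. If some instance has relaxed value $c$ and optimum $c'<c$, then for every small $\delta>0$ it is NP-hard to distinguish optimum at least $c-\delta$ from optimum at most $c'+\delta$. Taking $c-c'$ close to $\operatorname{Adv}(G)$ proves claim 2. ∎

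A proof of the conjecture has been announced in [16]. Nothing else in this paper depends on it.

## 6 Conclusion

For two players, one semidefinite program marks the limit of quantum advice. In a fixed game it gives the best welfare reachable with invisible signals. For a fixed payoff table, its largest gap over classical advice is the largest quantum advantage. With common interests that advantage can be computed, although the quantum value of an individual game cannot.

Some cases are not covered. With conflicting interests, exact equilibria are obtained for stable games, and the formula for a table requires a positive tolerance. For the narrower correlated equilibria of [2, 8], the formula is in general only a lower bound. The construction also relies on two players obtaining matching outcomes from a maximally entangled state. It would be interesting to know which correlations take the place of the macroscopic ones for three or more players, and in particular for graph games.
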